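\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cb}{\mathbb{C}}\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Yc}{\mathcal{Y}}\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Abf}{\mathbf{A}}\newcommand{\Bbf}{\mathbf{B}}\newcommand{\Fbf}{\mathbf{F}}
\newcommand{\Gbf}{\mathbf{G}}\newcommand{\Kbf}{\mathbf{K}}\newcommand{\Mbf}{\mathbf{M}}
\newcommand{\Tbf}{\mathbf{T}}\newcommand{\Ubf}{\mathbf{U}}\newcommand{\Vbf}{\mathbf{V}}
\newcommand{\Wbf}{\mathbf{W}}\newcommand{\Xbf}{\mathbf{X}}\newcommand{\Id}{\mathbf{Id}}
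\newcommand{\abf}{\mathbf{a}}\newcommand{\ebf}{\mathbf{e}}\newcommand{\gbf}{\mathbf{g}}
\newcommand{\vbf}{\mathbf{v}}\newcommand{\wbf}{\mathbf{w}}\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}\newcommand{\zbf}{\mathbf{z}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\defeq}{\stackrel{\text{\tiny def}}{=}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\range}{range}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}

\title{Subexponential Distortion Guarantees for Complex Kronecker Sketches of
Khatri--Rao Products Using a Sharp Matrix Khintchine Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kronecker fast Johnson--Lindenstrauss transform and the tensor random projection are sketches whose rows are Kronecker products of $P$ vectors. Existing subspace embedding guarantees for such sketches are exponential in $P$, either in the number of rows or in the distortion. We show that the exponential dependence can be avoided when the input is a Khatri--Rao product, which is the setting of [Malik \& Becker, arXiv:1911.08424], and we find the best possible dependence. Suppose that the input has $R$ columns, the factors have length at least three, the sketch has $J\ge R$ Kronecker rows, the failure probability is $\delta\le 1/10$, and $JR/\delta\le e^{c_0P}$ for a small absolute constant $c_0$. Then the smallest distortion that an oblivious sketch can guarantee is
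\[
\exp\Big(\Theta\Big(\ln(R/\delta)\sqrt{P/\ln(JR/\delta)}\Big)\Big).
\]
A rescaled complex Gaussian tensor random projection attains this bound, with no coherence or conditioning assumption on the input. In the same range of parameters, the distortion must be $e^{\Omega(P)}$ if the input is unstructured, or if the rows are real and $R>P$. The upper bound rests on a matrix Khintchine inequality for moments of order less than two, which holds with the constant of the scalar case.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sketch is a random matrix that shortens vectors while roughly preserving their geometry. We measure its quality in the following way.

\begin{definition}[Oblivious subspace embedding, cf.\ \cite{malik2020}]\label{def:ose}
Let $\mathcal{Z}\subseteq\Cb^{I}$. A random matrix $\Mbf\in\Cb^{J\times I}$ is a \emph{$(\kappa,\delta)$ oblivious subspace embedding} for $I\times R$ matrices with columns in $\mathcal{Z}$ if, for each such matrix $\Xbf$, the event
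\begin{equation}\label{eq:ose}
(\forall\zbf\in\Cb^R)\qquad \|\Xbf\zbf\|_2^2\le\|\Mbf\Xbf\zbf\|_2^2\le\kappa\|\Xbf\zbf\|_2^2
\end{equation}
has probability at least $1-\delta$. We call $\kappa$ the \emph{distortion}.
\end{definition}

Up to scaling, the familiar $(1\pm\varepsilon)$ embedding is the case $\kappa=(1+\varepsilon)/(1-\varepsilon)$. In tensor computations the ambient dimension is $\tilde I\defeq I_1I_2\cdots I_P$, and the columns of $\Xbf$ often belong to the set of Kronecker vectors
\[
\Yc\defeq\{\xbf^{(1)}\otimes\cdots\otimes\xbf^{(P)}:\ \xbf^{(p)}\in\Cb^{I_p}\text{ for }p=1,\dots,P\}.
\]
Then $\Xbf$ is a Khatri--Rao product, and its range consists of tensors of CP rank at most $R$. The simplest way to sketch such a matrix without forming it is to give the rows of the sketch the same structure.

\begin{definition}[Kronecker sketch]
A \emph{Kronecker sketch} is a random matrix whose rows all belong to $\Yc$. The rows may have any norms and any joint distribution.
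\end{definition}

This class contains the Kronecker fast Johnson--Lindenstrauss transform (KFJLT) \cite{battaglino2018,jin2021}, the tensor random projection (TRP) \cite{biagioni2015,sun2021} and, up to a unitary matrix on the left, TensorSketch \cite{pham2013}. To our knowledge, every embedding guarantee proved so far for a member of the class is exponential in the order $P$, either in $J$ or in $\kappa$. For unstructured inputs this is unavoidable. Malik and Becker \cite{malik2020} analyzed the KFJLT under the restriction that the columns of $\Xbf$ lie in $\Yc$, but their bound is exponential as well. This leaves the question of whether the restriction makes sketching any easier.

We show that it does, and we determine by how much. Suppose that $I_p\ge3$ for all $p$, $R\le J$, $\delta\le1/10$ and $\ln(JR/\delta)\le c_0P$, where $c_0>0$ is an absolute constant. The best distortion $\kappa_\star$ that a Kronecker sketch with $J$ rows can guarantee for matrices with $R$ columns in $\Yc$ satisfies
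\begin{equation}\label{eq:main}
\ln\kappa_\star=\Theta\bigg(\ln(R/\delta)\sqrt{\frac{P}{\ln(JR/\delta)}}\bigg);
\end{equation}
see Theorems~\ref{thm:upper} and~\ref{thm:lower}. For matrices with arbitrary columns the corresponding quantity is $\Theta(P)$. Thus $J=R$ rows already give distortion $\exp(O(\sqrt{P\ln(R/\delta)}))$ on every Khatri--Rao product. At the other end of the range, $J=e^{\eta P}$ rows give distortion $(R/\delta)^{O(1/\sqrt\eta)}$, which does not depend on $P$. The bound is attained by a rescaled TRP with complex Gaussian entries. Complex entries are essential even for real data: if $R>P$, then every sketch with real Kronecker rows has distortion $e^{\Omega(P)}$ in this range (Proposition~\ref{prop:exp}).

The difficulty in the upper bound is cancellation. A unit vector in $\range(\Xbf)$ can be a combination of unit Kronecker vectors with arbitrarily large coefficients, so it does not help to control the sketch one column at a time. We prove that cancellation has almost no effect on small moments. If $\gbf$ is a Kronecker product of independent standard complex Gaussian vectors, $\xbf$ is a unit vector in the span of $R$ Kronecker vectors, and $0<q<1$, then
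\begin{equation}\label{eq:moments}
\Gamma(1+q)^P\ \le\ \Eb|\gbf^\top\xbf|^{2q}\ \le\ R^{1-q}\,\Gamma(1+q)^P .
\end{equation}
The left inequality is elementary. The right one comes from applying a matrix Khintchine inequality (Theorem~\ref{thm:khintchine}) once per mode. Any loss in that inequality would be raised to the power $P$, which is why we need its exact constant.

\section{Other Related Work}\label{sec:related}

Most work on Kronecker sketches asks how many rows are needed for distortion $1+\varepsilon$. Jin, Kolda and Ward \cite{jin2021} and Bamberger, Krahmer and Ward \cite{bamberger2022} treat the KFJLT on finite sets. For Khatri--Rao products, the bound in \cite{malik2020} is $2^PR^{P+1}\varepsilon^{-2}$ times $P+1$ logarithmic factors. Iwen et al.\ \cite{iwen2021} study modewise maps on the span of $R$ Kronecker vectors under a coherence assumption. Subspace embedding bounds for the TRP are given in \cite{ahle2020,bujanovic2025,saibaba2025}, and Beretta and Musco \cite{beretta2026} show that $2^{O(P)}R\varepsilon^{-2}\log^{P+1}(R/(\varepsilon\delta))$ rows suffice. Cama\~no et al.\ \cite{camano2025} analyze a one-sided property called subspace injection. Their bounds for the TRP also depend exponentially on $P$.

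On the negative side, Meyer and Avron \cite{meyer2023} show that trace estimation with random Kronecker vectors can have exponentially large variance, and that complex entries lower the base of the exponential. Meyer, Swartworth and Woodruff \cite{meyer2025} prove exponential lower bounds for a class of algorithms that query a matrix with Kronecker vectors. They use the fact that a random Kronecker vector has an unusually small inner product with any fixed Kronecker vector. Our Proposition~\ref{prop:exp} relies on the same fact.

If the rows are not required to be Kronecker vectors, then distortion $1+\varepsilon$ is possible at a cost polynomial in $P$, using the recursive sketch of Ahle et al.\ \cite{ahle2020} or tensor train sketches \cite{cazeaux2026}. Those sketches lie outside the class studied here, and our lower bounds do not apply to them.

Matrix Khintchine inequalities of order less than two are due to Lust-Piquard and Pisier \cite{lust1991} and Pisier and Ricard \cite{pisier2017}; see \cite{haagerup2007} for optimal constants in the trace norm. In that range the upper estimate is the easy direction. It follows from Jensen's inequality and has constant one, which would only give $\Eb|\gbf^\top\xbf|^{2q}\le1$ in \eqref{eq:moments}. For even integer orders, Buchholz \cite{buchholz2001} obtained an upper estimate with the scalar Gaussian constant. We are not aware of an earlier upper estimate with the scalar constant for orders below two. The first step in our proof, Gaussian integration by parts followed by a mean inequality, is the one Tropp \cite{tropp2018} uses for even orders. The average over all unfoldings that we use is familiar from exact fourth moment formulas \cite{harrow2013,meyer2023}. The proof of Theorem~\ref{thm:lower} is modeled on anti-concentration bounds for maxima of Gaussian variables \cite{cck2015}.

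\section{Preliminaries}\label{sec:prelim}

Matrices and vectors are written in bold, and $\Id$ is an identity matrix. We write $\Abf^\top$ for the transpose, $\Abf^*$ for the conjugate transpose and $\Abf^\dagger$ for the pseudoinverse. The symbol $\|\cdot\|_2$ stands for the Euclidean or spectral norm, $\|\cdot\|_\F$ for the Frobenius norm, and $[n]$ for $\{1,\dots,n\}$. Functions are applied to Hermitian matrices through their eigenvalues. A standard complex Gaussian variable $g$ has density $\pi^{-1}e^{-|g|^2}$, so $|g|^2$ is exponential with mean one.

\begin{definition}[Unfolding]
View $\xbf\in\Cb^{\tilde I}$ as an array with $P$ indices. For $S\subseteq[P]$, the \emph{unfolding} $\xbf_{(S)}$ is the matrix with the same entries, whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes.
\end{definition}

Every unfolding of a Kronecker vector has rank at most one. Hence, if $\Xbf$ has $R$ columns in $\Yc$, every unfolding of every vector in $\range(\Xbf)$ has rank at most $R$. This is the only property of Khatri--Rao products that our upper bounds use.

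\begin{definition}[Complex TRP]
Let $\gbf\defeq\gbf^{(1)}\otimes\cdots\otimes\gbf^{(P)}$, where all entries of all $\gbf^{(p)}\in\Cb^{I_p}$ are independent standard complex Gaussians. The \emph{complex TRP} is the matrix $\Gbf\in\Cb^{J\times\tilde I}$ whose rows $\gbf_1^\top,\dots,\gbf_J^\top$ are independent copies of $\gbf^\top$.
\end{definition}

Applying $\Gbf$ to a Kronecker vector takes $O(J\sum_pI_p)$ operations. Let $\xi,\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, independent of everything else, and set $Z_k\defeq\xi_1\cdots\xi_k$ and $Z\defeq Z_P$. If $\xbf\in\Yc$ is a unit vector, then $|\gbf^\top\xbf|^2$ is distributed as $Z$. We have $\Eb Z^q=\Gamma(1+q)^P$ for $q>-1$. The variable $\ln Z$ has mean $-\gamma P$ and variance $\pi^2P/6$, where $\gamma$ is Euler's constant. The second derivative of $\ln\Gamma(1+q)$ is $\sum_{k\ge1}(k+q)^{-2}$, so
\begin{equation}\label{eq:gamma}
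\ln\Gamma(1+q)\le-\gamma q+q^2\quad(q\ge0),\qquad
\ln\Gamma(1-q)\le\gamma q+\tfrac52q^2\quad(0\le q\le\tfrac12).
\end{equation}

Our test function is the entire exponential integral
\[
\Ein(t)\defeq\int_0^t\frac{1-e^{-s}}{s}\,ds .
\]
On $[0,\infty)$ it is increasing and concave, with $1/(1+t)\le\Ein'(t)\le\min\{1,1/t\}$. Therefore $\ln(1+t)\le\Ein(t)\le1+\ln(1+t)$. For $x\ge0$ and $q\in(0,1)$,
\begin{equation}\label{eq:ein}
\Eb\Ein(x\xi)=\ln(1+x),\qquad \int_0^\infty\Ein(tx)\,t^{-1-q}\,dt=b_q\,x^q,
\end{equation}
where $0<b_q<\infty$. The first identity follows by differentiating in $x$, and the second by a change of variables.

Lemma~\ref{lem:convex} is a routine consequence of Jensen's inequality. It needs no assumption on the rank.

\begin{lemma}\label{lem:convex}
If $\xbf\in\Cb^{\tilde I}$ is a unit vector and $\phi$ is convex on $(0,\infty)$, then $\gbf^\top\xbf\ne0$ almost surely and $\Eb\phi(|\gbf^\top\xbf|^2)\le\Eb\phi(Z)$.
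\end{lemma}

\begin{proof}
The first claim holds because $\gbf^\top\xbf$ is a nonzero polynomial in the Gaussian variables. For the second we use induction on $P$, the case $P=0$ being trivial. Let $\xbf'$ be the contraction of the last mode of $\xbf$ with $\gbf^{(P)}$. By unitary invariance, $\|\xbf'\|_2^2$ is distributed as $\sum_i\lambda_i\xi_i'$. Here the $\xi_i'$ are independent copies of $\xi$, and the $\lambda_i$ are the squared singular values of $\xbf_{(\{P\})}$, which sum to one. Applying the induction hypothesis conditionally on $\xbf'$ gives
\[
\Eb\phi(|\gbf^\top\xbf|^2)\le\Eb\phi\Big(Z_{P-1}\sum_i\lambda_i\xi_i'\Big)\le\sum_i\lambda_i\,\Eb\phi(Z_{P-1}\xi_i')=\Eb\phi(Z).\qedhere
\]
\end{proof}

Lemma~\ref{lem:tail} bounds the tail of $Z$ by a power law that is exact at a chosen quantile.

\begin{lemma}\label{lem:tail}
Let $2\le h\le P/1000$, and define $\tau$ by $\Pb(Z\ge\tau)=e^{-h}$. There is a $\lambda$ with $\frac18\sqrt{h/P}\le\lambda\le\frac12$ such that $\Pb(Z\ge s\tau)\le e^{-h}s^{-\lambda}$ for all $s>0$.
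\end{lemma}

\begin{proof}
The density $\exp(t-e^t)$ of $\ln\xi$ is log-concave. Convolutions and tail integrals preserve log-concavity \cite{prekopa1973}, so $H(t)\defeq-\ln\Pb(\ln Z\ge t)$ is convex. It is also smooth and strictly increasing. Put $\lambda\defeq H'(\ln\tau)$. The tail bound says that $H$ lies above its tangent at $\ln\tau$, so it only remains to estimate $\lambda$.

Markov's inequality for $Z^q$ with $q=\sqrt{h/P}$, together with \eqref{eq:gamma}, gives $\ln\tau\le-\gamma P+2\sqrt{Ph}$. Chebyshev's inequality gives $H(-\gamma P-2\sqrt P)\le\ln2$. By convexity,
\[
\lambda\ge\frac{h-\ln2}{2\sqrt{Ph}+2\sqrt P}\ge\frac18\sqrt{h/P}.
\]
If $\lambda>1/2$, then $\Eb(Z/\tau)^{1/4}\le1+\int_1^\infty v^{-2}\,dv=2$. Taking logarithms,
\[
P\big(\ln\Gamma(5/4)+\gamma/4\big)\le\ln2+\tfrac12\sqrt{Ph}\le\sqrt{Ph}.
\]
Since $\ln\Gamma(5/4)+\gamma/4>0.04$, this contradicts $h\le P/1000$.
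\end{proof}

Lemma~\ref{lem:net} is the $\varepsilon$-net theorem \cite{haussler1987,blumer1989}, stated for halfspaces.

\begin{lemma}\label{lem:net}
There is an absolute constant $C_0$ with the following property. Let $\nu$ be a probability measure on $\Rb^d$, let $\eta,\delta\in(0,1)$, and draw at least $C_0\eta^{-1}(d\ln(2/\eta)+\ln(1/\delta))$ independent points from $\nu$. With probability at least $1-\delta$, every closed halfspace of measure at least $\eta$ contains one of the points.
\end{lemma}

\section{Main Results}\label{sec:main}

We begin with the matrix inequality behind the upper bounds.

\begin{theorem}\label{thm:khintchine}
Let $\Abf_1,\dots,\Abf_d\in\Cb^{m\times n}$, let $g_1,\dots,g_d$ be independent standard complex Gaussians, and set
\[
\Abf\defeq\sum_ig_i\Abf_i,\qquad \Vbf_1\defeq\sum_i\Abf_i\Abf_i^*,\qquad \Vbf_2\defeq\sum_i\Abf_i^*\Abf_i .
\]
Then
\begin{equation}\label{eq:logdet}
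\Eb\tr\Ein(\Abf\Abf^*)\le\tfrac12\ln\det(\Id+\Vbf_1)+\tfrac12\ln\det(\Id+\Vbf_2),
\end{equation}
and for every $q\in(0,1)$,
\begin{equation}\label{eq:khintchine}
\Eb\tr(\Abf\Abf^*)^q\le\Gamma(1+q)\,\frac{\tr\Vbf_1^q+\tr\Vbf_2^q}{2}.
\end{equation}
Both are equalities when $m=n=1$.
\end{theorem}

\begin{proof}
The equality cases follow from \eqref{eq:ein}. To obtain \eqref{eq:khintchine} from \eqref{eq:logdet}, replace each $\Abf_i$ by $\sqrt t\,\Abf_i$, integrate against $t^{-1-q}\,dt$, and use \eqref{eq:ein}. We now prove \eqref{eq:logdet}.

Write $\Wbf_k\defeq\Id+\Vbf_k$ for $k=1,2$. Fix $\varepsilon>0$ and consider
\[
\Psi(\Abf_1,\dots,\Abf_d)\defeq\Eb\tr\Ein(\Abf\Abf^*)-\frac{1+\varepsilon}{2}\big(\ln\det\Wbf_1+\ln\det\Wbf_2\big).
\]
We will show that $\Psi$ attains its maximum and has no critical point other than the origin. It follows that $\Psi\le\Psi(0)=0$, and letting $\varepsilon\to0$ proves \eqref{eq:logdet}.

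We have $\tr\Ein(\Abf\Abf^*)\le m+\ln\det(\Id+\Abf\Abf^*)$ and $\det(\Id+\Abf\Abf^*)=\det(\Id+\Abf^*\Abf)$. Since $\ln\det$ is concave, $\Eb\tr\Ein(\Abf\Abf^*)\le m+\ln\det\Wbf_k$ for both $k=1$ and $k=2$. Hence
\[
\Psi\le m-\frac\varepsilon2\big(\ln\det\Wbf_1+\ln\det\Wbf_2\big).
\]
The right side tends to $-\infty$ as $\sum_i\|\Abf_i\|_\F^2\to\infty$, so the continuous function $\Psi$ attains its maximum.

Next we derive an inequality that holds at every point. Define
\[
\Fbf\defeq\Ein'(\Abf\Abf^*)\Abf=\sum_{k\ge0}\frac{(-1)^k}{(k+1)!}(\Abf\Abf^*)^k\Abf,\qquad \Kbf_i\defeq\Eb[\bar g_i\Fbf],
\]
and let $\Tbf_1\defeq\Eb e^{-\Abf\Abf^*}$ and $\Tbf_2\defeq\Eb e^{-\Abf^*\Abf}$. Note that $\|\Fbf\|_2\le1$. Because $t\Ein'(t)=1-e^{-t}$,
\begin{equation}\label{eq:KA}
\sum_i\Kbf_i\Abf_i^*=\Eb[\Fbf\Abf^*]=\Id-\Tbf_1,\qquad
\sum_i\Abf_i^*\Kbf_i=\Eb[\Abf^*\Fbf]=\Id-\Tbf_2 .
\end{equation}
The Wirtinger derivative $\partial/\partial g_i$ sends $\Abf$ to $\Abf_i$ and $\Abf^*$ to zero. Differentiating the series, and using $\int_0^1s^a(1-s)^b\,ds=a!\,b!/(a+b+1)!$, we get
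\[
\frac{\partial\Fbf}{\partial g_i}=\sum_{a,b\ge0}\frac{(-1)^{a+b}}{(a+b+1)!}(\Abf\Abf^*)^a\Abf_i(\Abf^*\Abf)^b
=\int_0^1e^{-s\Abf\Abf^*}\Abf_i\,e^{-(1-s)\Abf^*\Abf}\,ds .
\]
This derivative is bounded, so Gaussian integration by parts gives $\Kbf_i=\Eb[\partial\Fbf/\partial g_i]$. For positive numbers $\alpha$ and $\beta$ we have $\int_0^1\alpha^s\beta^{1-s}\,ds\le(\alpha+\beta)/2$. Expanding $\Abf_i$ in eigenbases of $\Abf\Abf^*$ and $\Abf^*\Abf$, and then taking expectations, therefore yields
\[
2\tr(\Abf_i^*\Kbf_i)\le\tr(\Tbf_1\Abf_i\Abf_i^*)+\tr(\Tbf_2\Abf_i^*\Abf_i).
\]
Sum over $i$. By \eqref{eq:KA}, the right side becomes
\[
\tr(\Tbf_1\Vbf_1)+\tr(\Tbf_2\Vbf_2)=2\sum_i\|\Abf_i\|_\F^2-\sum_i\tr\big(\Abf_i^*(\Vbf_1\Kbf_i+\Kbf_i\Vbf_2)\big).
\]
Rearranging, we arrive at
\begin{equation}\label{eq:stein}
\sum_i\tr\big(\Abf_i^*(\Wbf_1\Kbf_i+\Kbf_i\Wbf_2)\big)\le2\sum_i\|\Abf_i\|_\F^2 .
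\end{equation}

Finally we examine the critical points. Since $\Fbf$ is bounded, we may differentiate under the expectation. The derivative of $\Psi$ in the direction $(\Bbf_1,\dots,\Bbf_d)$ is
\[
2\re\sum_i\tr\Big(\Bbf_i^*\Big[\Kbf_i-\frac{1+\varepsilon}{2}\big(\Wbf_1^{-1}\Abf_i+\Abf_i\Wbf_2^{-1}\big)\Big]\Big).
\]
At a critical point every square bracket vanishes. Choose orthonormal bases in which $\Wbf_1$ and $\Wbf_2$ are diagonal, with diagonal entries $\alpha_j$ and $\beta_k$. The left side of \eqref{eq:stein} then equals
\[
\frac{1+\varepsilon}{2}\sum_{i,j,k}|(\Abf_i)_{jk}|^2(\alpha_j+\beta_k)\Big(\frac1{\alpha_j}+\frac1{\beta_k}\Big)\ge2(1+\varepsilon)\sum_i\|\Abf_i\|_\F^2 .
\]
This is compatible with \eqref{eq:stein} only if every $\Abf_i$ is zero.
\end{proof}

Applying Theorem~\ref{thm:khintchine} to one mode at a time gives a converse to Lemma~\ref{lem:convex} for vectors of low rank.

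\begin{theorem}\label{thm:moments}
Let $\xbf\in\Cb^{\tilde I}$ be a unit vector whose unfoldings all have rank at most $R$. Then
\begin{equation}\label{eq:ein-comparison}
(\forall t>0)\qquad\Eb\Ein\big(t|\gbf^\top\xbf|^2\big)\le R\,\Eb\Ein(tZ/R),
\end{equation}
and \eqref{eq:moments} holds for all $q\in(0,1)$.
\end{theorem}

\begin{proof}
We claim that every $\xbf\in\Cb^{\tilde I}$, of any norm and rank, satisfies
\begin{equation}\label{eq:cuts}
\Eb\Ein\big(|\gbf^\top\xbf|^2\big)\le2^{-P}\sum_{S\subseteq[P]}\Eb\tr\Ein\big(Z_P\,\xbf_{(S)}\xbf_{(S)}^*\big).
\end{equation}
For $P=0$ the two sides agree. For $P\ge1$, let $\xbf_1,\dots,\xbf_{I_P}$ be the slices of $\xbf$ along the last mode, and put $\xbf'\defeq\sum_ig^{(P)}_i\xbf_i$. By the induction hypothesis, applied conditionally on $\gbf^{(P)}$, the left side of \eqref{eq:cuts} is at most
\[
2^{-(P-1)}\sum_{S\subseteq[P-1]}\Eb\tr\Ein\big(Z_{P-1}\,\xbf'_{(S)}(\xbf'_{(S)})^*\big).
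\]
Fix $S\subseteq[P-1]$, condition on $Z_{P-1}$, and apply \eqref{eq:logdet} with $\Abf_i=\sqrt{Z_{P-1}}\,(\xbf_i)_{(S)}$. Up to the order of rows and columns, placing the matrices $(\xbf_i)_{(S)}$ side by side gives $\xbf_{(S)}$, and stacking them gives $\xbf_{(S')}$, where $S'\defeq S\cup\{P\}$. Thus
\[
\Vbf_1=Z_{P-1}\,\xbf_{(S)}\xbf_{(S)}^*,\qquad\Vbf_2=Z_{P-1}\,\xbf_{(S')}^*\xbf_{(S')} .
\]
By \eqref{eq:ein}, $\ln\det(\Id+\Vbf_k)$ is the expectation of $\tr\Ein(\xi_P\Vbf_k)$ over $\xi_P$. Since $\Ein(0)=0$, this trace depends only on the nonzero eigenvalues of $\Vbf_k$. So the term indexed by $S$ is at most the average of the terms indexed by $S$ and $S'$ in \eqref{eq:cuts}. This proves the claim.

Now let $\xbf$ be as in the theorem, and apply \eqref{eq:cuts} to $\sqrt t\,\xbf$. Each matrix $\xbf_{(S)}\xbf_{(S)}^*$ has trace one and rank at most $R$. By concavity, $\tr\Ein(tZ\xbf_{(S)}\xbf_{(S)}^*)\le R\Ein(tZ/R)$, which gives \eqref{eq:ein-comparison}. Integrating \eqref{eq:ein-comparison} against $t^{-1-q}\,dt$ gives the right inequality in \eqref{eq:moments}. The left one is Lemma~\ref{lem:convex} with $\phi(t)=-t^q$.
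\end{proof}

\begin{remark}
The left inequality in \eqref{eq:moments} is an equality for $\xbf\in\Yc$. The factor $R^{1-q}$ on the right is the smallest one that works for all $P$. Indeed, let $\xbf=R^{-1/2}\sum_{r=1}^R\ebf_r^{\otimes P}$, where the $\ebf_r$ are standard basis vectors. The variables $\zeta_r\defeq\gbf^\top\ebf_r^{\otimes P}$ are independent. Separating off the largest one shows that $|\sum_r\zeta_r|^{2q}$ and $\sum_r|\zeta_r|^{2q}$ differ by at most $C_R\sum_{r\ne s}|\zeta_r\zeta_s|^q$, where $C_R$ depends only on $R$. As $P\to\infty$, we have $\Eb|\zeta_r\zeta_s|^q=\Gamma(1+q/2)^{2P}=o(\Gamma(1+q)^P)$.
\end{remark}

In the rest of the paper we assume $0<\delta\le1/10$, and we write
\[
L\defeq\ln(R/\delta),\qquad\ell\defeq\ln(JR/\delta).
\]
Note that $\ell\ge L\ge\ln10$. Theorem~\ref{thm:few} is a first embedding guarantee, with explicit constants. It normalizes $\Gbf$ by the geometric mean $e^{-\gamma P}$ of $Z$ and not by the mean. The same quantity governs Barvinok's estimator for the permanent \cite{barvinok1999}.

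\begin{theorem}\label{thm:few}
Let $\Xbf\in\Cb^{\tilde I\times R}$ have columns in $\Yc$, and let $\Gbf$ be a complex TRP with $J\ge R$ rows. If $\ell\le P/4$, then with probability at least $1-\delta$,
\[
(\forall\zbf\in\Cb^R)\qquad e^{-4\sqrt{P\ell}}\,\|\Xbf\zbf\|_2^2\le e^{\gamma P}\|\Gbf\Xbf\zbf\|_2^2\le e^{4\sqrt{P\ell}}\,\|\Xbf\zbf\|_2^2 .
\]
\end{theorem}

\begin{proof}
We may assume $\Xbf\ne0$. Let the columns of $\Ubf\in\Cb^{\tilde I\times r}$, where $r\le R$, be an orthonormal basis of $\range(\Xbf)$. We need to bound the extreme singular values of $\Gbf\Ubf$. Set $q\defeq\sqrt{\ell/P}\le1/2$, so that $q^2P=\ell$ and $\ell/q=\sqrt{P\ell}$.

Theorem~\ref{thm:moments} applies to each column of $\Ubf$, and $t\mapsto t^q$ is subadditive. Hence $\Eb\|\Gbf\Ubf\|_\F^{2q}\le JR^2\,\Gamma(1+q)^P$. By Markov's inequality and \eqref{eq:gamma}, with probability at least $1-\delta/2$,
\[
q\ln\|\Gbf\Ubf\|_2^2\le\ln(2JR^2/\delta)-\gamma qP+\ell\le-\gamma qP+4\ell .
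\]

For the smallest singular value we use the negative second moment identity \cite{tao2010}. Let $\Bbf$ consist of the first $r$ rows of $\Gbf\Ubf$. For $j\in[r]$, choose a unit vector $\wbf_j$ that is annihilated by the other $r-1$ rows of $\Bbf$ and depends only on them. Put $d_j\defeq\gbf_j^\top\Ubf\wbf_j$. The unit vector $\Ubf\wbf_j$ is independent of $\gbf_j$. By Lemma~\ref{lem:convex}, $d_j\ne0$ almost surely and $\Eb|d_j|^{-2q}\le\Gamma(1-q)^P$. The matrix with columns $\wbf_j/d_j$ is the inverse of $\Bbf$, so
\[
\sigma_{\min}(\Gbf\Ubf)^{-2}\le\|\Bbf^{-1}\|_\F^2=\sum_j|d_j|^{-2}.
\]
Thus $\Eb\,\sigma_{\min}(\Gbf\Ubf)^{-2q}\le R\,\Gamma(1-q)^P$. With probability at least $1-\delta/2$,
\[
-q\ln\sigma_{\min}(\Gbf\Ubf)^2\le\ln(2R/\delta)+\gamma qP+\tfrac52\ell\le\gamma qP+4\ell .
\]
Dividing the two estimates by $q$ completes the proof.
\end{proof}

The bound in Theorem~\ref{thm:few} deteriorates as rows are added. The next two theorems, which together are our main result, give the correct dependence on $J$. We first prove the upper bound in \eqref{eq:main}.

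\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose $J\ge R$ and $\ell\le P/1000$, and let $\Gbf$ be a complex TRP with $J$ rows. For some $\alpha>0$ that depends only on $P,R,J,\delta$, the matrix $\alpha\Gbf$ is a $(\kappa,\delta)$ oblivious subspace embedding for $\tilde I\times R$ matrices with columns in $\Yc$, where
\[
\ln\kappa\le CL\sqrt{P/\ell}.
\]
\end{theorem}

\begin{proof}
Let $\eta\defeq1/(576R^3)$. Since $R/\delta\ge10$, there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{eq:n}
n\defeq(R/\delta)^{C_1}\ge\max\Big\{4C_0\eta^{-1}\big(R^2\ln(2/\eta)+\ln(4/\delta)\big),\ 32/\delta\Big\}.
\end{equation}
If $\ell\le2(C_1+1)L$, then Theorem~\ref{thm:few} gives $\ln\kappa\le8\sqrt{P\ell}\le16(C_1+1)L\sqrt{P/\ell}$. So assume $\ell>2(C_1+1)L$. Then $h\defeq\ln(J/n)=\ell-(C_1+1)L$ lies in $[\ell/2,\ell]$, and $h\ge2$. Take $\tau$ and $\lambda$ from Lemma~\ref{lem:tail}, and put $\theta\defeq e^{-h}=n/J$.

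We first transfer the tail bound for $Z$ to $Y\defeq|\gbf^\top\xbf|^2$, where $\xbf$ is any unit vector in $\range(\Xbf)$. For $t>0$,
\[
\Eb\Ein(tZ)=\int_0^\infty\Ein'(v)\,\Pb(Z\ge v/t)\,dv\le\theta(t\tau)^\lambda\int_0^\infty\min\{1,1/v\}\,v^{-\lambda}\,dv\le\frac{2\theta(t\tau)^\lambda}{\lambda}.
\]
Given $s>0$, take $t=e^{1/\lambda}/(s\tau)$. If $Y\ge s\tau$, then $\Ein(tY)\ge1/\lambda$. Markov's inequality and \eqref{eq:ein-comparison} give $\Pb(Y\ge s\tau)\le\lambda R\,\Eb\Ein(tZ)\le6R\theta s^{-\lambda}$. Integrating this bound, and using $\lambda\le1/2$, we obtain
\begin{equation}\label{eq:upper-tail}
(\forall s>0)\qquad\Eb\min\{Y/(s\tau),1\}\le12R\theta s^{-\lambda}.
\end{equation}
For a bound in the other direction, let $s_0\defeq(24R)^{-2}$. Lemma~\ref{lem:convex} with $\phi(t)=-\min\{t/\tau,1\}$ gives
\[
\theta\le\Eb\min\{Z/\tau,1\}\le\Eb\min\{Y/\tau,1\}\le s_0\,\Eb\min\{Y/(s_0\tau),1\}+\Pb(Y\ge s_0\tau).
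\]
By \eqref{eq:upper-tail}, the first term on the right is at most $12R\theta s_0^{1/2}=\theta/2$. Therefore
\begin{equation}\label{eq:lower-tail}
\Pb(Y\ge s_0\tau)\ge\theta/2 .
\end{equation}

Let $\Ubf\in\Cb^{\tilde I\times r}$ be as in the proof of Theorem~\ref{thm:few}. Nonnegative random variables $Y_k$ satisfy $\Pb(\sum_kY_k\ge1)\le\sum_k\Eb\min\{Y_k,1\}$. So \eqref{eq:upper-tail} implies, for all $s>0$,
\begin{equation}\label{eq:norm-tail}
\Pb\big(\|\Ubf^\top\gbf\|_2^2\ge s\tau\big)\le12R^2\theta s^{-\lambda},\qquad
\Pb\big(\|\Gbf\Ubf\|_\F^2\ge s\tau\big)\le12R^2ns^{-\lambda}.
\end{equation}
In particular, $\|\Gbf\Ubf\|_2^2\le s_1\tau$ with probability at least $1-\delta/2$, where $s_1\defeq(24R^2n/\delta)^{1/\lambda}$.

To bound the smallest singular value, define, for unit vectors $\zbf\in\Cb^r$,
\[
\Cc_\zbf\defeq\{\ybf\in\Cb^r:|\ybf^\top\zbf|^2\ge s_0\tau\}\ \subseteq\ \Cc\defeq\{\ybf\in\Cb^r:\|\ybf\|_2^2\ge s_0\tau\}.
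\]
Under the law of $\Ubf^\top\gbf$, each $\Cc_\zbf$ has probability at least $\theta/2$ by \eqref{eq:lower-tail}, while $\Cc$ has probability at most $288R^3\theta$ by \eqref{eq:norm-tail}. So each $\Cc_\zbf$ has conditional probability at least $\eta$ given $\Cc$. The number of rows of $\Gbf\Ubf$ that fall in $\Cc$ is binomial with mean at least $n/2$. By Chebyshev's inequality and \eqref{eq:n}, it is at least $n/4$, except with probability at most $8/n\le\delta/4$. Given which rows fall in $\Cc$, those rows are independent samples from the conditional law.

The map $\ybf\mapsto\ybf\ybf^*$ takes values in the Hermitian matrices, a real space of dimension $r^2$, and each $\Cc_\zbf$ is the preimage of a closed halfspace. By Lemma~\ref{lem:net} and \eqref{eq:n}, every $\Cc_\zbf$ contains a row of $\Gbf\Ubf$, except with further probability at most $\delta/4$. In that case $\sigma_{\min}(\Gbf\Ubf)^2\ge s_0\tau$.

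We have shown that \eqref{eq:ose} holds with probability at least $1-\delta$ for $\Mbf=(s_0\tau)^{-1/2}\Gbf$ and $\kappa=s_1/s_0$. Finally,
\[
\ln\kappa\le\frac{(C_1+4)L}{\lambda}+4L\le\frac{(C_1+6)L}{\lambda}\le8(C_1+6)L\sqrt{2P/\ell}.\qedhere
\]
\end{proof}

The matching lower bound applies to every Kronecker sketch. It holds even if we only ask that the lengths of $R$ real Kronecker vectors be preserved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $c_0\in(0,1/1000]$ with the following property. Suppose $I_p\ge3$ for all $p$, and $\ell\le c_0P$. Let $\Mbf\in\Cb^{J\times\tilde I}$ be a Kronecker sketch such that, for any Kronecker vectors $\xbf_1,\dots,\xbf_R$ with real factors, the event
\begin{equation}\label{eq:lengths}
(\forall r\in[R])\qquad\|\xbf_r\|_2^2\le\|\Mbf\xbf_r\|_2^2\le\kappa\|\xbf_r\|_2^2
\end{equation}
has probability at least $1-\delta$. Then $\ln\kappa\ge cL\sqrt{P/\ell}$.
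\end{theorem}

\begin{proof}
Keeping only the first three coordinates in each mode, we may assume that $I_p=3$. Let $\xbf=\bigotimes_p\xbf^{(p)}$, where the factors are independent and uniform on the sphere of radius $\sqrt3$ in $\Rb^3$. Let $\xbf_1,\dots,\xbf_R$ be independent copies of $\xbf$. By Fubini's theorem, some realization of $\Mbf$ satisfies \eqref{eq:lengths} with probability at least $1-\delta$ over these vectors. Fix that realization, and put $Q\defeq\|\Mbf\xbf\|_2^2$ and $\varepsilon\defeq\delta/R=e^{-L}$. Then
\begin{equation}\label{eq:window}
\Pb(3^P\le Q\le\kappa3^P)\ge(1-\delta)^{1/R}\ge1-2\varepsilon .
\end{equation}
We will show that $\ln Q$ cannot be this concentrated unless $\kappa$ is large.

Discard the zero rows of $\Mbf$, and write row $j$ as $\sqrt{c_j}\bigotimes_p\abf_{jp}^\top$ with $c_j>0$ and unit vectors $\abf_{jp}\in\Cb^3$. Then
\[
Q=\sum_jc_j\prod_pD_{jp},\qquad D_{jp}\defeq|\abf_{jp}^\top\xbf^{(p)}|^2 .
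\]
Each $D_{jp}$ has mean one and lies in $(0,3]$ almost surely. It is a positive semidefinite quadratic form in $\xbf^{(p)}$ of trace one and rank at most two. After a rotation it equals $\beta x_1^2+(1-\beta)x_2^2$ for some $\beta\in[0,1]$. The expected square root of this expression is concave in $\beta$ and symmetric about $1/2$, so it is largest at $\beta=1/2$. Since $x_3/\sqrt3$ is uniform on $[-1,1]$,
\begin{equation}\label{eq:root}
\Eb\sqrt{D_{jp}}\le\sqrt{3/2}\cdot\pi/4<0.97 .
\end{equation}

Let $Q_p\defeq\sum_jc_j\prod_{s\ne p}D_{js}$ be the expectation of $Q$ over $\xbf^{(p)}$, and let $B_p\defeq Q/Q_p$. Then $0<B_p\le3$, and $B_p$ has mean one given the other factors. The weights $w_j\defeq c_j\prod_pD_{jp}/Q$ sum to one, do not depend on $p$, and satisfy $1/B_p=\sum_jw_j/D_{jp}$. For $a>0$, Jensen's inequality for $t\mapsto t^{-a}$ gives $B_p^a\le\sum_jw_jD_{jp}^a$. Summing over $p$ with $a=1$ and with $a=1/2$,
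\begin{equation}\label{eq:B}
\sum_p(B_p-1)\le\Xi\defeq\max_j\sum_p(D_{jp}-1),\qquad\sum_p\sqrt{B_p}\le\max_j\sum_p\sqrt{D_{jp}} .
\end{equation}
For fixed $j$, the variables $D_{j1},\dots,D_{jP}$ are independent. Hoeffding's inequality and a union bound give $\Pb(\Xi\ge s)\le Je^{-2s^2/(9P)}$ for $s\ge0$. Integrating, and using $Je^{-\ell}=\varepsilon$,
\begin{equation}\label{eq:Xi}
\Eb\max\{\Xi-3\sqrt{P\ell},0\}\le\tfrac34\sqrt{P/\ell}\;Je^{-2\ell}\le\varepsilon\sqrt{P\ell}.
\end{equation}
In the same way, \eqref{eq:root} and \eqref{eq:B} show that $\sum_p\sqrt{B_p}\le0.98P$, except with probability at most $Je^{-P/15000}=\varepsilon e^{\ell-P/15000}$. Since $P\ge\ell/c_0\ge2/c_0$, this probability is at most $\varepsilon/P$ when $c_0$ is small enough. Using $|B_p-1|\ge1-\sqrt{B_p}$ and the Cauchy--Schwarz inequality, we conclude that
\begin{equation}\label{eq:spread}
\Pb\Big(\sum_p(B_p-1)^2\ge P/2500\Big)\ge1-\varepsilon/P .
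\end{equation}

For $t\in\Rb$, let $u\defeq Qe^{-t}$ and define the smoothed tail function $\Phi(t)\defeq\Eb[u/(1+u)]$. Its derivative satisfies $-\Phi'(t)=\Eb[u/(1+u)^2]$. The variable $u_p\defeq u/B_p=Q_pe^{-t}$ does not depend on $\xbf^{(p)}$, so $\Eb[(B_p-1)u_p/(1+u_p)]=0$. Subtracting this zero term gives
\[
\Eb\Big[\frac{u}{1+u}(B_p-1)\Big]=\Eb\Big[\frac{u(B_p-1)^2}{(1+u)(B_p+u)}\Big]\ge\frac13\,\Eb\Big[\frac{u}{(1+u)^2}(B_p-1)^2\Big].
\]
Sum over $p$. Bound the left side by \eqref{eq:B} and \eqref{eq:Xi}, and the right side by \eqref{eq:spread}. The result is
\[
3\sqrt{P\ell}\,\Phi(t)+\varepsilon\sqrt{P\ell}\ \ge\ \frac{P}{7500}\Big(-\Phi'(t)-\frac\varepsilon P\Big).
\]
Hence $0\le-\Phi'\le\mu(\Phi+\varepsilon)$ with $\mu\defeq22500\sqrt{\ell/P}$. In other words, $\ln(\Phi+\varepsilon)$ is $\mu$-Lipschitz.

By \eqref{eq:window}, $\Phi(P\ln3-L)\ge1-3\varepsilon$ and $\Phi(P\ln3+\ln\kappa+L)\le3\varepsilon$. Since $\varepsilon\le1/10$,
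\[
\mu(\ln\kappa+2L)\ge\ln\frac{1-2\varepsilon}{4\varepsilon}\ge L-\ln5\ge\frac L4 .
\]
When $c_0$ is small enough we have $\mu\le1/16$, and then $\ln\kappa\ge L/(8\mu)$.
\end{proof}

As in \cite{malik2020}, subspaces spanned by two Kronecker vectors lead to a statement of Johnson--Lindenstrauss type.

\begin{corollary}
Suppose $I_p\ge3$ for all $p$, $N\ge2$, $J\ge2$ and $\ln(JN/\delta)\le c_0P/2$. Consider the values of $\kappa$ for which some Kronecker sketch $\Mbf$ with $J$ rows has the following property: for each set $\mathcal{X}\subseteq\Yc$ of at most $N$ points, with probability at least $1-\delta$,
\[
(\forall\xbf,\ybf\in\mathcal{X})\qquad\|\xbf-\ybf\|_2^2\le\|\Mbf\xbf-\Mbf\ybf\|_2^2\le\kappa\|\xbf-\ybf\|_2^2 .
\]
Their infimum is $\exp\big(\Theta\big(\ln(N/\delta)\sqrt{P/\ln(JN/\delta)}\big)\big)$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} to each matrix $[\xbf,\ \ybf]$ with failure probability $\delta/N^2$, and take a union bound. For the lower bound, let $\mathcal{X}$ consist of the zero vector and $N-1$ other points, and apply Theorem~\ref{thm:lower} with $R=N-1$.
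\end{proof}

We next show that Theorem~\ref{thm:upper} needs both the structure of the input and the complex entries of the sketch.

\begin{proposition}\label{prop:exp}
Suppose $I_p\ge3$ for all $p$, and let $\Mbf$ be a Kronecker sketch with $J$ rows. Assume that one of the following holds.
\begin{enumerate}
\item[(a)] $\Mbf$ is a $(\kappa,\delta)$ oblivious subspace embedding for $\tilde I\times R$ matrices with arbitrary real columns.
\item[(b)] $\Mbf$ is real, $R\ge P+1$, and $\Mbf$ is a $(\kappa,\delta)$ oblivious subspace embedding for $\tilde I\times R$ matrices with real columns in $\Yc$.
\end{enumerate}
Then $\kappa\ge1.06^P/(8000J)$.
\end{proposition}

\begin{proof}
In case (a), restrict to three coordinates per mode and draw $\xbf$ as in the proof of Theorem~\ref{thm:lower}. Bounding $\|\Mbf\xbf\|_2$ by the sum of the moduli of its entries, we see from \eqref{eq:root} that its expectation given $\Mbf$ is at most $0.97^P\sqrt J\|\Mbf\|_\F$. So with probability at least $0.95$,
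\begin{equation}\label{eq:small}
\|\Mbf\xbf\|_2^2\le400J\cdot0.97^{2P}\|\Mbf\|_\F^2 .
\end{equation}
Let $\ybf$ have $3^P$ independent random signs as its entries, so that $\|\ybf\|_2=\|\xbf\|_2$. Given $\Mbf$, the variable $\|\Mbf\ybf\|_2^2$ has mean $\|\Mbf\|_\F^2$ and second moment at most $3\|\Mbf\|_\F^4$. By the Paley--Zygmund inequality, it is at least $\|\Mbf\|_\F^2/20$ with probability at least $0.3$. The embedding property holds for both $\xbf$ and $\ybf$ with probability at least $0.8$. Hence there is an outcome for which $\Mbf\ne0$, \eqref{eq:small} holds, and $\|\Mbf\|_\F^2/20\le\kappa\|\Mbf\xbf\|_2^2$. The claim follows since $0.97^{-2}>1.06$.

In case (b), restrict to two coordinates per mode, and let the factors of $\xbf$ be independent and uniform on the circle of radius $\sqrt2$. The rows of $\Mbf$ can be written with real factors, and $\Eb|\abf^\top\xbf^{(p)}|=2\sqrt2/\pi<0.97$ for every real unit vector $\abf$. So \eqref{eq:small} again holds with probability at least $0.95$. Let $\vbf\defeq(\ebf_1+\mathrm{i}\,\ebf_2)^{\otimes P}$. Then $\|\vbf\|_2=\|\xbf\|_2$, and $\|\Mbf\vbf\|_2=\|\Mbf\|_\F$ because the factors of the rows are real. By Lagrange interpolation, $\re\vbf$ and $\im\vbf$ are real linear combinations of the $P+1$ vectors $(\ebf_1+k\ebf_2)^{\otimes P}$, $k=0,\dots,P$. With probability at least $0.8$, the embedding property holds both for their span and for $\xbf$. In that case $\Mbf\ne0$ and
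\[
\|\Mbf\|_\F^2=\|\Mbf\re\vbf\|_2^2+\|\Mbf\im\vbf\|_2^2\le\kappa\|\vbf\|_2^2\le\kappa\|\Mbf\xbf\|_2^2 .
\]
Together with \eqref{eq:small}, this proves the claim.
\end{proof}

For comparison with \eqref{eq:main}, suppose $J\ge R$ and $\ell\le c_0P$. Proposition~\ref{prop:exp} then gives $\ln\kappa=\Omega(P)$ in both cases. In case (a) this is the right order. Indeed, the bound on $\sigma_{\min}(\Gbf\Ubf)$ in the proof of Theorem~\ref{thm:few} uses no structure, and $\Eb\|\Gbf\Ubf\|_\F^2\le JR$. So a rescaled complex TRP has $\ln\kappa\le\gamma P+O(\sqrt{P\ell})$ on arbitrary subspaces. Case (b) covers the real Gaussian TRP and the KFJLT built from Hadamard transforms, however they are scaled.

\begin{remark}
The argument also gives a guarantee for low-rank approximation with fewer than $R$ rows. Let $\Xbf$ have $R$ columns in $\Yc$, let $1\le k<\rank(\Xbf)$, and let $\Gbf$ be a complex TRP with $J\ge k$ rows, where $\ell\le P/4$. Then with probability at least $1-\delta$,
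\[
\|\Xbf-\Xbf(\Gbf\Xbf)^\dagger\Gbf\Xbf\|_2\le\big(1+e^{4\sqrt{P\ell}}\big)\,\sigma_{k+1}(\Xbf),
\]
where $\sigma_{k+1}$ denotes the $(k+1)$st largest singular value. To see this, we follow the usual analysis of the randomized range finder \cite{halko2011}. Let $\Ubf$ hold the left singular vectors of $\Xbf$ that span its range, and let $\Ubf_1$ hold the leading $k$ of them. The proof of Theorem~\ref{thm:few} bounds $\|\Gbf\Ubf\|_2$ for any $J$, and it bounds $\sigma_{\min}(\Gbf\Ubf_1)$ whenever $J\ge k$. Their ratio is at most $e^{4\sqrt{P\ell}}$ with probability at least $1-\delta$. The error of the orthogonal projection onto the row space of $\Gbf\Xbf$ is at most the norm of
\[
\Xbf-\Ubf_1(\Gbf\Ubf_1)^\dagger\Gbf\Xbf=\big(\Id-\Ubf_1(\Gbf\Ubf_1)^\dagger\Gbf\big)\big(\Xbf-\Ubf_1\Ubf_1^*\Xbf\big),
\]
which gives the claim. Sketching a Khatri--Rao product with a TRP in this way is the first stage of the tensor interpolative decomposition in \cite{biagioni2015}.
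\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined, up to a constant factor in the exponent, the best distortion that a Kronecker sketch can guarantee on Khatri--Rao products, for $I_p\ge3$, $R\le J$, $\delta\le1/10$ and $JR/\delta\le e^{c_0P}$. For fixed $R$, $J$ and $\delta$, its logarithm grows like $\sqrt P$, compared with $P$ for unstructured inputs. The improvement comes from a matrix Khintchine inequality with the scalar constant. It shows that the moments of order less than two of a complex Gaussian Kronecker measurement agree, up to a factor $R$, for all unit tensors of CP rank at most $R$.

These results concern high orders, and we have not optimized the absolute constants. The optimal distortion is still superpolynomial in $P$ when $J$ and $1/\delta$ are polynomial in $P$, so accurate oblivious embeddings of that size must use rows that are not Kronecker vectors. We leave open the optimal distortion for real Kronecker rows when $R\le P$, and the optimal constant in \eqref{eq:main}.

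\end{document}
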